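# Latent Thought Beats Chain of Thought Unless Polynomial Time Is Shallow

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer can extend its computation by emitting tokens, as in chain of thought (CoT), or by iterating on hidden states, as in latent thought. Xu and Sato proved that, at polynomial width and logarithmic precision, $\log^k n$ latent iterations are stronger than $\log^k n$ CoT steps if $\mathsf{TC}^{k-1}\ne\mathsf{TC}^k$. We strengthen this theorem. If the two paradigms coincide for even one $k$, then, in addition, every polynomial-size circuit has an equivalent constant-depth threshold circuit of size $2^{2^{O(\sqrt{\log n})}}$. A single subexponential hardness assumption about $\mathsf P/\mathsf{poly}$ gives the separation for every $k$, with only $\omega(\log^{k-1}n)$ latent iterations, and carries it past the polylogarithmic regime. Two oracle constructions show that our size bound is optimal for relativizing proofs, and that our assumption can hold while the earlier hypothesis fails for every $k\ge2$.

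## 1 Introduction

Chain of thought (CoT; Wei et al., 2022) lets a Transformer read back the tokens it has written, and circuit complexity measures what this gains. At logarithmic precision, one forward pass stays within $\mathsf{TC}^0$, while $T$ steps can evaluate any circuit of size $T$ (Li et al., 2024).

Latent thought iterates on hidden states instead. Coconut (Hao et al., 2025) appends one hidden state per step, and a looped Transformer (Dehghani et al., 2019) updates all of them. Xu and Sato (2026), cited below as [XS], showed that at polynomial width and logarithmic precision both latent models decide exactly $\mathsf{TC}^k$ in $O(\log^k n)$ iterations. Equally many CoT steps stay within $\mathsf{TC}^{k-1}$. Their separation theorem follows: latent thought is strictly stronger if $\mathsf{TC}^{k-1}\ne\mathsf{TC}^k$.

This hypothesis becomes stronger as $k$ grows. It also amounts to assuming that $\log^k n$ latent iterations are better than $\log^{k-1}n$. We therefore ask:

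> *Can latent thought be separated from CoT without assuming a depth hierarchy?*

Some assumption is needed at present. CoT contains $\mathsf{TC}^0$ in this regime (Li et al., 2024), so any separation implies the open conjecture $\mathsf{TC}^0\ne\mathsf P/\mathsf{poly}$. This leaves two quantitative questions:

> *How few latent iterations suffice for a separation?*
>
> *How weak can the assumption be?*

### 1.1 Our Contributions

We work in the model of [XS], with arbitrary polynomial width and logarithmic precision.

**Equality makes polynomial time shallow.** Suppose that CoT matches latent thought at $\log^k n$ iterations. Besides the collapse $\mathsf{TC}^{k}=\mathsf{TC}^{k-1}$ found in [XS], we prove two more (Theorem 3.6):

- All of $\mathsf{NC}^1$ has polynomial-size threshold circuits of depth $O(\log^{1-1/k}n)$.
- All of $\mathsf P/\mathsf{poly}$ has constant-depth threshold circuits of size $2^{2^{O(\sqrt{\log n})}}$.

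Ruling out any one of the three collapses gives the separation. The last one does not mention $k$, and its hard language need not have a parallel algorithm.

**One assumption gives sharper separations.** Assume that some language in $\mathsf P/\mathsf{poly}$ has no constant-depth threshold circuits of size $2^{n^{o(1)}}$. Then $\alpha(n)\log^{k-1}n$ latent iterations strictly contain $\log^k n$ CoT steps, for any $\alpha\to\infty$ (Corollary 3.8). The equal-iteration separation extends to $2^{o((\log\log n)^2)}$ iterations (Theorem 3.9). If the hard language lies in $\mathsf{NC}$, any iteration count tending to infinity escapes any polylogarithmic CoT (Theorem 3.10). These results also hold against stochastic decoding.

**The collapse is optimal for relativizing proofs.** Relative to one oracle, the separation fails, yet a polynomial-time language needs constant-depth size $2^{2^{\Omega(\sqrt{\log n})}}$ (Theorem 4.1). Relative to another, $\mathsf{TC}^1=\mathsf P/\mathsf{poly}$, yet our assumption holds (Theorem 4.2).

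Our separations remain conditional. We do not address the counting and sampling results of [XS].

## 2 Background

### 2.1 Models of Computation

We use the non-uniform Transformers of [XS]. A block has a constant number of residual layers, each with softmax attention and a ReLU feedforward network. Arithmetic is fixed-point and is rounded after every operation. The vocabulary is fixed. Weights and positional embeddings may depend on the input length $n$.

**Definition 2.1 (Reasoning classes).** A CoT step appends the token with the largest logit. A Coconut step appends the last hidden state. A looped step applies a non-causal block to the whole hidden sequence. We write $\mathsf{CoT}[T]$, $\mathsf{CT}[T]$ and $\mathsf{Loop}[T]$ for the languages these models decide in $O(T(n))$ steps, with polynomial width and $O(\log n)$-bit precision. A subscript $1$ indicates constant precision.

**Definition 2.2 (Circuit classes).** $\mathsf{THR}[D]$ is the class of languages with non-uniform threshold circuits of polynomial size and depth $O(D(n))$. Thus $\mathsf{TC}^k=\mathsf{THR}[\log^k n]$ and $\mathsf{NC}=\bigcup_k\mathsf{TC}^k$. We write $\mathsf{TC}^0[S]$ for the languages with threshold circuits of constant depth and size $S(n)$.

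Further conventions appear in Appendix A. Our proofs use only the following two results about Transformers.

**Theorem 2.3 (Li et al., 2024, Theorem 3.2 and its proof; also used in [XS, Lemma 3.13]).** *For a family of polynomial-width, log-precision decoders, the next-token logits on contexts of any given length at most $\mathrm{poly}(n)$ are computed by threshold circuits of constant depth and size $\mathrm{poly}(n)$.*

**Theorem 2.4 ([XS, Theorems 3.6 and 3.12]).** *Let $\mathcal M\in\{\mathsf{Loop},\mathsf{CT}\}$. For polynomially bounded $D$, we have $\mathsf{THR}[D]\subseteq\mathcal M[D]$. For each integer $k\ge0$, we have $\mathcal M[\log^k n]=\mathsf{TC}^k$ and $\mathcal M_1[\log^k n]=\mathsf{AC}^k$.*

The first statement is their graph-evaluation theorem, applied to graphs of NOT, AND, OR and majority gates.

### 2.2 Related Work

Table 1 lists the separations closest to ours.

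**Table 1.** Conditional separations in favor of latent thought at logarithmic precision.

| Result | Latent iterations | CoT steps | Hypothesis |
|---|---|---|---|
| Merrill & Sabharwal (2025a) | $\log n$ | $\log n$ | $\mathsf{TC}^0\ne\mathsf{NC}^1$ |
| [XS, Theorem 3.15] | $\log^k n$ | $\log^k n$ | $\mathsf{TC}^{k-1}\ne\mathsf{TC}^k$ |
| **Theorem 3.6** | $\log^k n$ | $\log^k n$ | the preceding one, or either of two others |
| **Corollary 3.8** | $\omega(\log^{k-1}n)$ | $\log^k n$ | $\mathsf P/\mathsf{poly}\not\subseteq\mathsf{TC}^0[2^{n^{o(1)}}]$ |
| **Theorem 3.9** | $T$ | $\log n\le T\le2^{o((\log\log n)^2)}$ | the same |
| **Theorem 3.10** | $\omega(1)$ | any polylogarithm | $\mathsf{NC}\not\subseteq\mathsf{TC}^0[2^{n^{o(1)}}]$ |

**Limits of chain of thought.** Li et al. (2024) simulate a short CoT in constant depth by checking all possible traces at once, and [XS] apply this simulation block by block. We reuse both ideas. Unconditional lower bounds are known for CoT with unique hard attention (Amiri et al., 2025) and for narrow decoders without CoT (Chen et al., 2024). Le et al. (2026) obtain a hierarchy for linear and longer CoT by padding.

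**Power of latent thought.** Looped models can simulate CoT (Saunshi et al., 2025), and with padding they capture uniform $\mathsf{TC}^k$ (Merrill & Sabharwal, 2025b). Zhang (2026) proves a conditional separation in the other direction for loops with a compressed state.

**Amplifying circuit simulations.** Allender and Koucký (2010) and Lipton and Williams (2013) strengthen a hypothetical circuit upper bound by applying it to pieces of a larger computation. Their aim is to reduce the size to nearly linear. We follow the same principle, but let the size grow and drive the depth down to a constant. Theorem 3.6(b) uses the self-reduction of Allender and Koucký. Papakonstantinou (2014) proposes the irreducibility of depth as a hypothesis in its own right.

Our oracles combine self-encoding (Wilson, 1985) with the depth needed to iterate a function (Aehlig et al., 2012). The treatment of non-uniformity through many instances follows an idea of Impagliazzo (2011).

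## 3 Latent Thought Wins Unless Polynomial Time Is Shallow

Section 3.2 turns any CoT simulation of latent thought into a transformation that reduces circuit depth. Section 3.3 derives the separations.

### 3.1 Problem Setting

We first isolate the feature of CoT that matters: it carries few bits from one step to the next.

**Definition 3.1 (Program).** On input $x\in\{0,1\}^n$, a *trace* computes bits $y_i=Q_i(x,y_1,\dots,y_{i-1})$ using threshold circuits $Q_i$, and outputs its last bit. A *$(t,c)$-program* is a majority vote of at most $n^c$ traces, each with at most $t$ bits, in which every $Q_i$ has depth at most $c$ and size at most $n^c$. A language is in $\mathsf{Prog}[T]$ if, for some integer $c$, it has a $(cT(n),c)$-program at every length $n\ge2$.

**Assumption 3.2.** $\mathsf P/\mathsf{poly}\not\subseteq\mathsf{TC}^0[2^{n^{o(1)}}]$.

**Assumption 3.3.** $\mathsf{NC}\not\subseteq\mathsf{TC}^0[2^{n^{o(1)}}]$.

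**On the strength of the assumptions.** The second assumption implies the first. Both allow the exponent in the size lower bound to decrease with the depth. Without majority gates, both are theorems, witnessed by parity (Håstad, 1986).

Assumption 3.2 also holds if some language with polylogarithmic-size circuits lies outside $\mathsf{TC}^0$. Indeed, if the assumption fails, circuit evaluation on instances of length $m=\mathrm{polylog}(n)$ has constant-depth circuits of size $2^{m^{o(1)}}\le\mathrm{poly}(n)$. So the assumption holds whenever the circuit simulation of Li et al., run for polylogarithmically many steps, achieves anything beyond one forward pass.

### 3.2 A CoT Simulation Speeds Up Every Circuit, and the Speedup Can Be Repeated

**Lemma 3.4.** $\mathsf{CoT}[T]\subseteq\mathsf{Prog}[T]\subseteq\mathsf{THR}[1+T/\log n]$. *The same holds for stochastic CoT that is correct with probability at least $1/2+1/\mathrm{poly}(n)$ on every input.*

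Call a circuit of size at most $2^u$ and depth at most $\Delta$ a *$(u,\Delta)$-circuit*. Write $D_u=D(2^u)$ and $T_u=T(2^u)$.

**Lemma 3.5 (Speedup).** *Suppose that $\mathsf{THR}[D]\subseteq\mathsf{Prog}[T]$ and that $T(n)\le n$ for large $n$. There is an integer $c\ge2$ such that, for all sufficiently large $u$ and all integers $\tau\ge u$, every $(u,\Delta)$-circuit is equivalent to a*
$$\Bigl(c\tau,\ c\lceil\Delta/D_u\rceil\lceil T_u/\tau\rceil\Bigr)\text{-circuit}.$$

*Proof sketch.* Cut the circuit into bands of $D_u$ levels. Each gate has a program that computes it from the earlier bands. Evaluate these programs $\tau$ bits at a time by checking all continuations. ∎

The lemma applies to its own output. For $D=T=\log^k n$ and $\tau=u$, each application multiplies $u$ by a constant and divides the depth by $\Omega(u)$. The savings therefore grow from round to round, which gives our main theorem.

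**Theorem 3.6 (Main theorem).** *Let $k\ge1$ be an integer and $\mathcal M\in\{\mathsf{Loop},\mathsf{CT}\}$. Then*
$$\mathsf{CoT}[\log^k n]\subsetneq\mathcal M[\log^k n]$$
*unless all three of the following hold:*

- (a) $\mathsf{NC}=\mathsf{TC}^{k-1}$;
- (b) $\mathsf{NC}^1\subseteq\mathsf{THR}[\log^{1-1/k}n]$;
- (c) $\mathsf P/\mathsf{poly}\subseteq\mathsf{TC}^0\bigl[2^{2^{O(\sqrt{\log n})}}\bigr]$.

*Proof sketch.* For (c), start from a polynomial-size circuit. After $j$ rounds, the logarithm of its size has grown by a factor $c^j$, and its depth has shrunk by a factor $2^{\Omega(j^2)}$. So $O(\sqrt{\log n})$ rounds leave a single band. A last round with $\tau\ge T_u$ makes the depth constant. For (b), apply this last round to formulas of depth $\log^{1/k}n$, where its cost is polynomial in $n$. ∎

**Remark.** Statement (a) is equivalent to $\mathsf{TC}^k=\mathsf{TC}^{k-1}$, so Theorem 3.6 contains [XS, Theorem 3.15]. For $k=1$, their hypothesis is already necessary, and the gain is for $k\ge2$. The passage to constant depth uses the short traces of CoT. It does not follow from (a) by a relativizing argument (Theorem 4.2).

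### 3.3 Separations with Fewer Iterations and Longer Traces

The iteration needs only a saving that tends to infinity.

**Theorem 3.7.** *Let $T\le(\log n)^{O(1)}$ and $T+\log n=o(D\log n)$. Under Assumption 3.2,*
$$\mathsf{CoT}[T]\subsetneq\mathsf{THR}[D]\subseteq\mathsf{Loop}[D]\cap\mathsf{CT}[D].$$

**Corollary 3.8.** *Under Assumption 3.2, for every $k\ge1$, every $\alpha(n)\to\infty$ and $\mathcal M\in\{\mathsf{Loop},\mathsf{CT}\}$,*
$$\mathsf{CoT}[\log^k n]\subsetneq\mathcal M[\alpha\log^{k-1}n],\qquad \mathsf{CoT}[\log^k n]\subsetneq\mathcal M_1[\log^k n].$$

The factor $\alpha$ cannot be removed in general, because $\mathsf{CoT}[\log n]=\mathsf{TC}^0=\mathcal M[1]$. The second separation sets constant-precision latent thought against log-precision CoT. It is obtained in [XS, Theorem 3.14] from $\mathsf{TC}^{k-1}\subsetneq\mathsf{NC}^k$.

**Theorem 3.9.** *Let $\log n\le T\le2^{o((\log\log n)^2)}$. Under Assumption 3.2, $\mathsf{CoT}[T]\subsetneq\mathcal M[T]$ for $\mathcal M\in\{\mathsf{Loop},\mathsf{CT}\}$.*

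**Theorem 3.10.** *Let $D(n)\to\infty$ and $k\ge1$. Under Assumption 3.3, $\mathsf{Loop}[D]\cap\mathsf{CT}[D]\not\subseteq\mathsf{CoT}[\log^k n]$.*

**Remark.** The proofs, in Appendix B, establish these statements with $\mathsf{Prog}$ in place of $\mathsf{CoT}$. They therefore cover stochastic decoding and majority votes over polynomially many traces.

## 4 Relativizing Proofs Cannot Improve the Collapse

We now ask whether the size bound in Theorem 3.6(c) can be lowered, and whether Assumption 3.2 is just a stronger form of the earlier hypothesis.

### 4.1 Preliminaries

An oracle gate answers one query to a fixed language. It adds one to the depth, and its wires count toward the size. Allowing such gates relativizes $\mathsf{THR}$ and $\mathsf{Prog}$, which stand for latent thought and CoT.

Our circuit arguments hold verbatim with oracle gates. The exceptions are Theorem 3.6(b) and the constant-precision part of Corollary 3.8, neither of which is used here.

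### 4.2 Optimality of the Size Bound

**Theorem 4.1.** *Relative to some oracle, $\mathsf{Prog}[\log^k n]=\mathsf{TC}^k$ for every $k\ge1$, and a language in $\mathsf P$ has, for all large $n$, no circuit of size at most $2^{2^{\lfloor\sqrt{\log n}\rfloor}}$ and depth less than $\sqrt n$.*

*Proof sketch.* The oracle contains random functions and evaluates logarithmic-depth oracle circuits at a quadratic cost in query length. Nesting such queries within size $2^{2^m}$ yields at most $2^{m^2/2}$ rounds of access to the random functions. Iterating them $n$ times needs $n$ rounds. ∎

Thus (c) is optimal for relativizing proofs, up to the constant in $O(\sqrt{\log n})$. In particular, no such proof derives the separation from $\mathsf P\not\subseteq\mathsf{NC}$.

### 4.3 Separation in a Collapsed Hierarchy

**Theorem 4.2.** *Relative to some oracle, $\mathsf{TC}^1=\mathsf P/\mathsf{poly}$, and a language in $\mathsf{TC}^1$ has, for all large $n$, no circuit of size at most $2^{n/4}$ and depth less than $\log n$.*

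*Proof sketch.* The oracle evaluates circuits of any depth, but only when given a password. Computing the password takes logarithmically many rounds. ∎

Relative to this oracle, the hypothesis $\mathsf{TC}^{k-1}\ne\mathsf{TC}^k$ is false for every $k\ge2$. Both of our assumptions hold, so our theorems still give $\mathsf{Prog}[\log^k n]\subsetneq\mathsf{TC}^k$ for every $k\ge1$.

## 5 Conclusion

If CoT could match latent thought at any polylogarithmic iteration count, all polynomial-time computation could be carried out in constant depth and subexponential size. The advantage of latent thought therefore follows from one hardness assumption, and it survives removing almost a factor $\log n$ from the number of latent iterations. Improving the order of the exponent in the collapse requires a non-relativizing argument. It remains open whether $\mathsf{TC}^0\ne\mathsf{NC}^1$ suffices for the separation when $k\ge2$.

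## Impact Statement

This work concerns asymptotic expressive power. It involves no data or trained systems and makes no claim about what training can find.

## A Formal Definitions

### A.1 Notation and Circuits

Logarithms are to base two. Iteration bounds are polynomially bounded, at least one, and rounded up to integers.

A threshold circuit is a directed acyclic graph whose sources are variables or constants. Its gates are NOT gates and AND, OR and majority gates of unbounded fan-in. Its *size* is the number of nodes plus the number of wires. The *level* of a gate is the largest number of gates on a path ending at it, and the *depth* is the largest level. In a $(u,\Delta)$-circuit, $u$ is an integer and $\Delta$ is any positive real.

### A.2 Stochastic Decoding

A stochastic CoT chooses its $i$-th token as $\varphi_i(z,\rho_i)$. Here $z$ is the current logit vector, the seeds $\rho_i$ are independent of each other and of the input, and $\varphi_i$ is any decoding rule. Deterministic decoding is the special case that ignores the seeds.

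### A.3 Circuit Descriptions

An oracle circuit of size $s$ can be written in $O(s\log s)$ bits. We may therefore fix a padded encoding with these properties:

- A string of length $\ell$ describes at most one oracle circuit. That circuit has no variables and has size at most $\sqrt\ell$.
- For large $\ell$, every such circuit has a description of length $\ell$.
- The values of its constant sources appear verbatim, at positions independent of those values.

Let $\mathrm{val}(q)$ be the output of the circuit described by $q$, or $0$ if there is none. All queries made by that circuit are of length at most $\sqrt{|q|}$.

## B Deferred Proofs for Section 3

### B.1 Technical Lemmas

**Lemma B.1 (Flattening).** *A function with a $(t,c)$-program on $n$ inputs has, for every integer $\tau\ge1$, a circuit of depth at most $(c+3)\lceil t/\tau\rceil+1$ and size $O(2^\tau t\,n^{2c})$.*

*Proof.* Split each trace into groups of at most $\tau$ consecutive bits. Suppose the earlier groups have been computed and the current group has $r$ bits.

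For every $w\in\{0,1\}^r$, evaluate the group's $r$ circuits in parallel, substituting $w$ for the bits of the group. Test whether the results equal $w$, using NOT gates and one AND gate. By induction on the position, exactly one $w$ passes, namely the true continuation. The $i$-th bit of the group is the OR of the tests with $w_i=1$.

This takes depth $c+3$ per group. Each bit of a trace costs at most $2^\tau$ copies of a circuit of size $n^c$, with $O(1)$ further nodes and wires per copy. Process the at most $n^c$ traces in parallel and add a majority gate. ∎

An inclusion between classes gives different constants for different languages. The next lemma makes them uniform.

**Lemma B.2 (Uniform constants).** *If $\mathsf{THR}[D]\subseteq\mathsf{Prog}[T]$, there is an integer $c_0$ with the following property. For every $s\ge2$, every function on $s$ inputs with a circuit of size at most $2s$ and depth at most $D(s)$ has a $(c_0T(s),c_0)$-program.*

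*Proof.* Define the cost of a function on $s\ge2$ inputs as the least integer $c$ for which it has a $(cT(s),c)$-program. The cost is finite, since every function has a DNF. For each $s$, let $f_s$ have the largest cost among the finitely many functions in the statement.

The language given by $(f_s)$ is in $\mathsf{THR}[D]$, hence in $\mathsf{Prog}[T]$. The costs of the $f_s$ are therefore bounded by one constant $c_0$. By maximality, $c_0$ bounds the cost of every function in the statement. ∎

### B.2 Proof of Lemma 3.4

Fix the seeds of the CoT and encode each token by $O(1)$ bits. Theorem 2.3 computes the logits from the input and the earlier tokens. The logits occupy $O(\log n)$ bits in total, so each bit of the next token has a polynomial-size DNF in them. The computation is therefore a trace of $O(T)$ bits, whose last bit we take to be the answer.

Suppose the success probability is at least $1/2+n^{-a}$. By Hoeffding's inequality, the majority of $O(n^{2a+1})$ independently seeded traces errs on a given input with probability less than $2^{-n}$. Some choice of seeds is thus correct on all inputs, which gives a program.

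The second inclusion is Lemma B.1 with $\tau=\lceil\log n\rceil$. ∎

### B.3 Proof of Lemma 3.5

Let $s=2^u$. Partition the gates into at most $\lceil\Delta/D_u\rceil$ bands, where band $j$ contains the levels in $((j-1)D_u,\,jD_u]$.

Consider a gate in band $j$. Treat as inputs the sources and earlier gates that feed this band. The gate is then computed by a subcircuit of size at most $s$ and depth at most $D_u$. Adding dummy variables to reach exactly $s$ inputs keeps the size at most $2s$. By Lemma B.2, the gate has a $(c_0T_u,c_0)$-program.

Apply Lemma B.1 and set the dummy variables to zero. The resulting circuit has depth $O(\lceil T_u/\tau\rceil)$ and size $O(2^\tau T_u s^{2c_0})$. This size is $2^{O(\tau)}$, because $T_u\le s\le2^\tau$.

Replace all of the at most $s$ gates in this way. The replacements within a band run in parallel, so depths add only across bands. The total size is $2^{O(\tau)}$ and the total depth is $O(\lceil\Delta/D_u\rceil\lceil T_u/\tau\rceil)$. The hidden constants depend only on $c_0$, and we choose $c$ larger than both. ∎

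### B.4 Repeating the Speedup

**Lemma B.3.** *Assume the hypotheses of Lemma 3.5, and let $g(u)=D_u/\lceil T_u/u\rceil$. If $g(u)\to\infty$, then every language in $\mathsf P/\mathsf{poly}$ has, for large $n$, circuits of depth at most $c$ and size at most $2^{c(v+T_v)}$, for an integer $v=v(n)\ge\log n$ such that:*

1. *$v=n^{o(1)}$;*
2. *$v=2^{O(\sqrt{\log n})}$ if $g(u)\ge\sqrt u$ for all large $u$.*

*Proof.* The language has a $(u_0,\Delta_0)$-circuit with $u_0=\lceil a\log n\rceil$ and $\Delta_0=2^{u_0}$, for some constant $a\ge1$.

Suppose we have a $(u_i,\Delta_i)$-circuit with $\Delta_i>D_{u_i}$. Then $\lceil\Delta_i/D_{u_i}\rceil\le2\Delta_i/D_{u_i}$. Lemma 3.5 with $\tau=u_i$ gives an equivalent $(u_{i+1},\Delta_{i+1})$-circuit with
$$u_{i+1}=cu_i,\qquad \Delta_{i+1}=\frac{2c}{g(u_i)}\,\Delta_i. \tag{1}$$
Stop at the first index $J$ with $\Delta_J\le D_{u_J}$, and put $v=u_J=c^Ju_0$. One further application, with $\tau=v+T_v$, gives depth at most $c$ and size at most $2^{c(v+T_v)}$.

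It remains to bound $J$. Since $D\ge1$, the process has stopped once $\Delta_i\le1$.

For part 1, let $\gamma=\inf_{u\ge u_0}g(u)/(2c)$, which tends to infinity with $n$. By (1), $\Delta_i\le2^{u_0}\gamma^{-i}$. Hence $J\le\lceil u_0/\log\gamma\rceil=o(\log n)$, and $v=n^{o(1)}$.

For part 2, once $n$ is large,
$$\frac{g(u_i)}{2c}\ge\frac{c^{i/2}\sqrt{u_0}}{2c}\ge2^{i/2}.$$
Thus $\Delta_j\le2^{u_0-j(j-1)/4}$. It follows that $J=O(\sqrt{u_0})$ and $v=2^{O(\sqrt{\log n})}$. ∎

### B.5 Proof of Theorem 3.6

By Lemma 3.4 and Theorem 2.4,
$$\mathsf{CoT}[\log^k n]\subseteq\mathsf{Prog}[\log^k n]\subseteq\mathsf{TC}^{k-1}\subseteq\mathsf{TC}^k=\mathcal M[\log^k n].$$
If the separation fails, then $\mathsf{TC}^k\subseteq\mathsf{Prog}[\log^k n]$. We derive (a)–(c) from this inclusion. Lemma 3.5 applies with $D_u=T_u=u^k$, so $g(u)=u$.

**(a)** Start from a circuit of polynomial size and polylogarithmic depth, with $u_0=\Theta(\log n)$. Each round (1) divides the depth bound by $\Omega(\log n)$. After a constant number of rounds, the size is still polynomial and the depth is $O(\log^k n)$. Hence $\mathsf{NC}\subseteq\mathsf{TC}^k\subseteq\mathsf{Prog}[\log^k n]\subseteq\mathsf{TC}^{k-1}$.

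**(b)** Take a polynomial-size circuit of fan-in two and depth $O(\log n)$. Cut it into bands of $b=\lceil\log^{1/k}n\rceil$ levels. Each gate is computed from the sources and earlier bands by a formula of depth at most $b$ and size at most $2^{b+2}$.

Put $u=b+2$. Since $b\le D_u$, Lemma 3.5 with $\tau=u^k=O(\log n)$ replaces this formula by a circuit of depth at most $c$ and size $\mathrm{poly}(n)$. Replace every gate in this way. There are $O(\log^{1-1/k}n)$ bands, which proves (b).

**(c)** Part 2 of Lemma B.3 gives constant depth and size $2^{c(v+v^k)}$ with $v=2^{O(\sqrt{\log n})}$. This size is $2^{2^{O(\sqrt{\log n})}}$. ∎

### B.6 Proofs of Theorem 3.7, Corollary 3.8 and Theorem 3.9

**Theorem 3.7.** The inclusions follow from Lemma 3.4 and Theorem 2.4. Suppose that $\mathsf{THR}[D]\subseteq\mathsf{Prog}[T]$. Then
$$g(u)\ge\frac{uD_u}{T_u+u}\to\infty.$$
Part 1 of Lemma B.3 gives $v=n^{o(1)}$, and $T_v\le v^{O(1)}=n^{o(1)}$. Hence $\mathsf P/\mathsf{poly}\subseteq\mathsf{TC}^0[2^{n^{o(1)}}]$, contrary to Assumption 3.2. ∎

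**Corollary 3.8.** For the first claim, take $T=\log^k n$ and $D=\alpha\log^{k-1}n$ in Theorem 3.7.

For the second, take $\alpha=\log\log n$. Majority on polynomially many bits has a polynomial-size circuit of fan-in two and depth $O(\log n)$. Replacing each band of $\lfloor\log\log n\rfloor$ levels by DNFs gives an AND/OR/NOT circuit of polynomial size and depth $O(\log n/\log\log n)$. Therefore
$$\mathsf{CoT}[\log^k n]\subsetneq\mathsf{THR}[\log^{k-1}n\cdot\log\log n]\subseteq\mathsf{AC}^k=\mathcal M_1[\log^k n].\qquad∎$$

**Theorem 3.9.** We have $\mathsf{CoT}[T]\subseteq\mathsf{Prog}[T]\subseteq\mathsf{THR}[T]\subseteq\mathcal M[T]$. Suppose that $\mathsf{THR}[T]\subseteq\mathsf{Prog}[T]$. Since $T_u\ge u$, we have $g(u)\ge u/2$.

Part 2 of Lemma B.3 gives $\log v=O(\sqrt{\log n})$, with $v\to\infty$. Hence $\log T_v=o((\log v)^2)=o(\log n)$. So $v+T_v=n^{o(1)}$, contrary to Assumption 3.2. ∎

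### B.7 Proof of Theorem 3.10

By Theorem 2.4 and Lemma 3.4, it suffices to refute $\mathsf{THR}[D]\subseteq\mathsf{Prog}[\log^k n]$. Assume this inclusion.

For large $u$, Lemma 3.5 with $\tau=u^k$ turns a $(u,\Delta)$-circuit into a $(u^{k+1},c\lceil\Delta/D_u\rceil)$-circuit. A language in $\mathsf{NC}$ has a $(u_0,\Delta_0)$-circuit with $u_0=\Theta(\log n)$ and $\Delta_0=(\log n)^{O(1)}$. Let $\gamma=\inf_{u\ge u_0}D_u/(2c)$, which tends to infinity with $n$.

While $\Delta>D_u$, each application divides the depth bound by at least $\gamma$. Once $\Delta\le D_u$, one more application gives depth at most $c$. The total number of applications is
$$J\le\lceil\log\Delta_0/\log\gamma\rceil+1=o(\log\log n).$$
The logarithm of the final size is at most
$$u_0^{(k+1)^J}=2^{(\log n)^{o(1)}}=n^{o(1)}.$$
Thus $\mathsf{NC}\subseteq\mathsf{TC}^0[2^{n^{o(1)}}]$, contrary to Assumption 3.3. ∎

## C Deferred Proofs for Section 4

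### C.1 Random Chains

A *tag* is a nonempty string $q$. For each tag, of length $\ell$ say, independently choose a uniformly random *table*
$$H_q:\{1,\dots,\ell\}\times\{0,1\}^\ell\to\{0,1\}^\ell.$$
The *chain* of $q$ is defined by $y_0(q)=0^\ell$ and $y_j(q)=H_q(j,y_{j-1}(q))$. Let $b_j(q)$ be the first bit of $y_j(q)$.

Both oracles accept two kinds of queries, distinguished by a leading bit. A *table query* $(q,j,y,i)$, with each field written in $|q|$ bits, returns the $i$-th bit of $H_q(j,y)$. *Evaluation queries* are defined separately for each oracle. Malformed queries return $0$.

**Lemma C.1.** *Let $K$ contain all tags shorter than $n$, and fix the tables of the tags in $K$. Let $x\in\{0,1\}^n\setminus K$ and $r<h\le n$. Consider a deterministic algorithm, possibly depending on the fixed tables. Whatever answers it receives, it makes at most $S$ requests in at most $r$ parallel rounds. Each request concerns a tag $q\notin K$ and is one of the following:*

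- *a lookup of $H_q(j,y)$;*
- *a test of whether $y=y_j(q)$, where $r<j\le|q|$.*

*The probability that some test succeeds or the output equals $b_h(x)$ is at most $1/2+S2^{-n}$.*

*Proof.* For $q\notin K$, sample $H_q$ as follows. Choose independent uniform strings $y_1(q),\dots,y_{|q|}(q)$ and an independent uniform table $G_q$. Set $H_q(j,y)=y_j(q)$ if $y=y_{j-1}(q)$, and $H_q(j,y)=G_q(j,y)$ otherwise. The resulting table is uniform.

Define a *censored run*. All tests are answered "no". In round $t$, lookups with $j>t$ are answered from $G$, and the other lookups from $H$. The requests of round $t$ then depend only on $G$, the fixed tables, and chain values with index less than $t$.

Call a request in round $t$ *bad* if it is a lookup with $j>t$ and $y=y_{j-1}(q)$, or a test with $y=y_j(q)$. In either case the chain value has index at least $t$. It is therefore uniform given the request, and it has at least $n$ bits. So the censored run makes a bad request with probability at most $S2^{-n}$.

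If it makes none, it coincides with the real run and no test succeeds. Its output depends only on $G$, the fixed tables, and chain values with index at most $r$. This output equals $b_h(x)$ with probability exactly $1/2$. ∎

We pass from one input to non-uniform circuits through repeated *trials*. Begin by exposing the tables of all tags shorter than $n$. In each trial, take the first $x\in\{0,1\}^n$ whose table is unexposed. Then expose further tables until it is determined whether a given circuit $C$ satisfies $C(x)=b_h(x)$. Each tag is chosen using only the tables exposed before it, so the unexposed tables remain independent and uniform.

**Lemma C.2.** *Let $n\le S(n)\le2^{n/4}$ for large $n$. Consider a collection of $n$-input oracle circuits of size at most $S=S(n)$, for each $n$. Suppose that for each circuit, every trial exposes at most $2S$ new tables and has $C(x)=b_h(x)$ with conditional probability at most $1/2+S2^{-n}$. Then, almost surely, for all large $n$, none of these circuits computes $b_h$ on $\{0,1\}^n$.*

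*Proof.* Run $4S^2$ trials. An unexposed input is always available, since $8S^3<2^n$ for large $n$. Each trial succeeds with conditional probability at most $2/3$. A fixed circuit is therefore correct on all inputs with probability at most $(2/3)^{4S^2}\le4^{-S^2}$.

There are at most $2^{O(S\log S)}\le2^{S^2}$ circuits. So some circuit is correct with probability at most $2^{-S^2}$. These bounds are summable over $n$, and the Borel–Cantelli lemma applies. ∎

### C.2 Proof of Theorem 4.1

An evaluation query $q$ returns $\mathrm{val}(q)$ if $q$ describes a circuit of depth at most $\frac12\log|q|$. Otherwise it returns $0$. This defines the oracle by induction on query length.

**The collapse.** Take a $\mathsf{TC}^1$ oracle circuit. For a sufficiently large polynomial $\ell(n)$, its size is at most $\sqrt\ell$ and its depth is at most $\frac12\log\ell$. Its description, with the input substituted, consists of constants and input bits. So one oracle gate evaluates it.

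Hence $\mathsf{TC}^1=\mathsf{TC}^0\subseteq\mathsf{Prog}[\log n]$. The proof of Theorem 3.6(a) with $k=1$ gives $\mathsf{NC}=\mathsf{TC}^0$. Since $\mathsf{TC}^0\subseteq\mathsf{Prog}[\log^k n]\subseteq\mathsf{TC}^{k-1}$, the first assertion follows.

**The hard language.** The function $x\mapsto b_{|x|}(x)$ is computable in polynomial time with the oracle.

Evaluate an oracle circuit level by level, expanding evaluation queries recursively. A circuit of size $s$ makes at most $s$ lookups. Indeed, a table query makes one lookup, and by induction an evaluation query $q$ makes at most $\sqrt{|q|}$. Each count is at most the fan-in of the gate.

Let $R_m$ bound the number of rounds needed for one gate of fan-in at most $2^{2^m}$. We may take $R_0=1$. For $m\ge1$, such a gate expands into a circuit of size at most $2^{2^{m-1}}$ and depth at most $2^{m-1}$. We may therefore take
$$R_m=2^{m-1}R_{m-1}=2^{m(m-1)/2}.$$

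Put $m=\lfloor\sqrt{\log n}\rfloor$ and $S=2^{2^m}$. Then $R_m\le\sqrt n$, and $n\le S\le2^{n/4}$ for large $n$. A circuit of size at most $S$ and depth less than $\sqrt n$ makes at most $S$ lookups in fewer than $n$ rounds, whatever the answers are.

Apply Lemma C.1 with $h=n$, $r=n-1$ and $K$ the set of exposed tags. Lookups in $K$ are answered from the fixed tables. A trial exposes the table of $x$ and the tables consulted during the evaluation, at most $S+1$ in total. Lemma C.2 completes the proof. ∎

### C.3 Proof of Theorem 4.2

An evaluation query is now a pair $(q,y)$ with $|y|=|q|$. It returns $\mathrm{val}(q)$ if $y=y_{\lceil\log|q|\rceil}(q)$, and $0$ otherwise. There is no restriction on the depth of the described circuit. The oracle is again defined by induction on query length.

**The collapse.** Given a polynomial-size oracle circuit and an input, write down a description $q$ of polynomial length. Compute $y_{\lceil\log|q|\rceil}(q)$ with $O(\log n)$ layers of table queries, and then make one evaluation query. Hence $\mathsf P/\mathsf{poly}=\mathsf{TC}^1$ relative to the oracle.

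**The hard language.** Let $h=\lceil\log n\rceil$. The function $x\mapsto b_h(x)$ is in $\mathsf{TC}^1$ relative to the oracle. Fix a circuit $C$ of size at most $S=\lfloor2^{n/4}\rfloor$ and depth at most $r=h-1$.

To *close* a tag $q$, first expose its table. Then evaluate the circuit it describes, if any, and recursively close the tag of each well-formed query before answering that query. Once $q$ is closed, the exposed tables determine the answer to every query with tag $q$.

Closing $q$ exposes at most $|q|$ tables. To see this, note that a query is at least twice as long as its tag. The tags met directly thus have total length at most $\lfloor|q|/2\rfloor$. By induction, at most $1+\lfloor|q|/2\rfloor\le|q|$ tables are exposed.

In a trial, close $x$ and evaluate $C(x)$, closing every tag that it queries. This exposes at most $n+S\le2S$ tables. The initially exposed tags are closed, since their circuits query only shorter tags. So every tag in the exposed set $K$ is closed at the start of each trial.

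Now simulate $C(x)$ with one round per level:

- Answer queries with tags in $K$ from the fixed tables.
- For a table query with $q\notin K$, make a lookup.
- For an evaluation query $(q,y)$ with $q\notin K$, test whether $y=y_{\lceil\log|q|\rceil}(q)$. Answer $0$ if the test fails, and stop if it succeeds.

These tests are allowed in Lemma C.1, because $|q|\ge n$ gives $\lceil\log|q|\rceil\ge h>r$. If $C(x)=b_h(x)$, then either a test succeeds or the simulation outputs $b_h(x)$. By Lemma C.1, this has probability at most $1/2+S2^{-n}$. Lemma C.2 completes the proof. ∎
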